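# FedLSC: Near-Optimal Asynchronous Federated Learning with Learned Staleness Compensation

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated Learning (FL) trains one model on devices that differ in speed and in data. Together, these differences create a bottleneck: if a problem needs $Q$ gradient steps, the slowest device must in general be consulted on the order of $Q$ times. Dynamic aggregation weights have been proposed as a remedy, and we determine how much they can save. Our framework, FedLSC, corrects a stale global gradient with a weighted combination of fresh gradients from $k$ fast devices, and learns the weights from its own errors. Up to logarithmic factors, it consults the slow devices $Q_\delta+Q^{2/3}(\ln k)^{1/3}$ times, where $Q_\delta$ is the worst-case number needed when the best weights are known in advance. If the global loss is an unknown mixture of the fast losses, this improves $\varepsilon^{-1/2}$ to $\varepsilon^{-1/3}$ for convex problems and $\varepsilon^{-2}$ to $\varepsilon^{-4/3}$ for non-convex problems. Both exponents are optimal among all randomized asynchronous algorithms with polynomially many fast devices, even if those devices are infinitely fast. Weights fixed in advance give no improvement.

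## 1 Introduction

In FL, a server minimizes an average of losses held by many devices (McMahan et al. 2017). A synchronous server moves at the pace of the slowest device. An asynchronous server proceeds with the fast devices, but its information about the slow devices, or stragglers, becomes stale. When the data differ across devices, the fast devices then pull the model toward the wrong objective.

Asynchronous methods commonly weight an upload by a fixed function of its staleness (Xie, Koyejo, and Gupta 2019). FedASMU (Liu et al. 2024) instead treats the weights as variables. It adjusts them during training by hypergradients, which it estimates from inner products of uploaded vectors. Its experiments suggest that learned weights can address both kinds of heterogeneity at once. Its analysis uses only bounds on the weights, so it shows no benefit from learning them.

This raises a basic question. Suppose that some unknown weighting of the fast devices represents the population well. How much of the waiting for stragglers can be avoided, and what does it cost to discover the weighting?

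We answer this question for smooth losses with exact local gradients. Our contributions are the following.

- We introduce Federated learning with Learned Staleness Compensation (FedLSC). Up to logarithms, it matches the guarantee of the best weighting in hindsight at an additional cost of $Q^{2/3}$ straggler responses. It needs no validation data and no knowledge of how good that weighting is.
- We prove that the exponent $2/3$ cannot be improved, for convex or non-convex losses. The lower bounds hold even if the server knows the fast losses in full.
- We prove that fixed weights can require $\Omega(Q)$ straggler responses when a perfect weighting exists. Learning the weights therefore gives a polynomial speedup.

Section 2 reviews earlier work, and Section 3 defines the model. Section 4 describes FedLSC, Section 5 states the results, and Section 6 concludes. The proofs are in the Appendix.

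## 2 Related Work

One line of work studies the wall-clock complexity of asynchronous optimization (Tyurin and Richtárik 2023; Tyurin 2024; Maranjyan 2026). With arbitrary heterogeneous data and exact gradients, the optimal time is the largest latency multiplied by the sequential complexity. Tyurin (2026) examines how difficult it is to remove this dependence through further assumptions.

A second line uses a cheap surrogate whose curvature resembles that of the objective. The gradient correction in Formula (2) comes from DANE (Shamir, Srebro, and Zhang 2014). Optimal convex rates are due to Arjevani and Shamir (2015) and Kovalev et al. (2022), and Chayti and Karimireddy (2024) treat non-convex objectives. Hendrikx et al. (2020) obtain faster rates by measuring the surrogate's error relative to its curvature, an effect that also drives our convex bound. In these works the surrogate is given.

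A third line learns aggregation weights, as in FedASMU, FedHAW (Nakai-Kasai and Wadayama 2026) and the bias-cancelling weights of Kuruzov et al. (2026). Mansour et al. (2021) bound the sample complexity of learning a mixture of sources. To our knowledge, the number of straggler responses needed to learn such weights has not been characterized.

The closest algorithmic idea is that of Jiang and Mokhtari (2023). They learn a Hessian approximation online inside the accelerated proximal method of Monteiro and Svaiter (2013), and obtain error $\tilde O(\sqrt d/N^{5/2})$ after $N$ gradients in dimension $d$. Jambulapati et al. (2023) learn preconditioners for linear systems from a matrix dictionary. We learn a mixture of arbitrary smooth losses. When the mixture is exact, our convex error is $\tilde O(\ln k/N^3)$ in every dimension, with a matching lower bound.

Our weight update is the exponentiated gradient rule (Kivinen and Warmuth 1997), applied only after mistakes, as in Littlestone (1988). Our hard functions build on the chains of Nesterov (2018), Woodworth and Srebro (2016), and Carmon et al. (2020). The new requirement is to hide a chain in the convex hull of a small, publicly known family, which rules out the usual random rotation.

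## 3 Asynchronous System Model

A server and $m$ devices minimize

$$F(w)=\sum_{i=1}^m\pi_if_i(w),\qquad w\in\mathbb R^d,$$

where the data shares $\pi_i\ge0$ sum to one. Each $\nabla f_i$ is $L$-Lipschitz. Device $i$ answers one query at a time, and takes time $\tau_i$ to return $f_i$ and $\nabla f_i$ at a point chosen by the server. We order the devices so that $\tau_1\le\dots\le\tau_m$. An algorithm may query any idle device at any time.

We consider two tasks.

- **Convex.** All $f_i$ are convex, and $F$ has a minimizer $w^*$ with $\|w^*\|\le B$. The goal is $F(w)-F(w^*)\le\varepsilon$. Put $Q(L)=B\sqrt{L/\varepsilon}$.
- **Non-convex.** We have $F(0)-\inf F\le\Delta$. The goal is $\|\nabla F(w)\|\le\varepsilon$. Put $Q(L)=L\Delta/\varepsilon^2$.

In each case, $Q=Q(L)$ is the classical sequential complexity.

The server chooses any $k\ge2$ and calls devices $1,\dots,k$ *fast*. For a probability vector $p$ on these devices, write $f_p=\sum_{i\le k}p_if_i$. The quality of the best weighting in hindsight is

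$$\delta=\min_p\ \operatorname{Lip}(\nabla F-\nabla f_p).\tag{1}$$

Let $a$ attain the minimum, and put $Q_\delta=Q(\delta)$. The server knows neither $a$ nor $\delta$.

Formula (1) places no restriction on the problem, since $\delta\le2L$ always holds. It also ignores linear terms, so the gradients of different devices may be arbitrarily far apart. For an example, consider label skew, where each $f_i$ is a mixture of common class-wise losses. Then $\delta=0$ whenever the global label distribution lies in the convex hull of the fast devices' label distributions.

FedLSC uses two operations. A *fast round* queries devices $1,\dots,k$ at one point and takes time $\tau_k$. A *full round* queries all devices at one point and takes time $\tau_m$.

## 4 Staleness-Compensated Model Update

We first describe how the server learns the weights, and then how it updates the model between full rounds.

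### 4.1 Weight Update on the Server

The server keeps an anchor $x$ at which it has made a full round. At a later model $u$, the gradient $\nabla F(x)$ is stale. The server replaces it by

$$G(u)=\nabla F(x)+\sum_{i\le k}p_iv_i,\qquad v_i=\nabla f_i(u)-\nabla f_i(x).\tag{2}$$

One fast round evaluates $G(u)$. It is the gradient of the surrogate

$$M(u)=f_p(u)+\langle\nabla F(x)-\nabla f_p(x),u\rangle .$$

A *trial* consists of several fast rounds that produce a candidate $u$, followed by a full round at $u$. The full round reveals the compensation error $\rho=\nabla F(u)-G(u)$. If the trial is accepted, $u$ becomes the anchor. If it is rejected, the anchor stays and the weights change:

$$p_i\leftarrow\frac{p_ie^{\phi_i}}{\sum_jp_je^{\phi_j}}.\tag{3}$$

The basic choice of score $\phi_i$ is a positive multiple of

$$\langle v_i,\rho\rangle=-\frac{\partial}{\partial p_i}\,\frac12\|\rho\|^2,$$

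where $u$ is held fixed. As in FedASMU, this hypergradient needs no extra communication. Here it differentiates the compensation error rather than the training loss.

### 4.2 Model Update with the Fast Devices

For convex losses, Algorithm 1 uses trials to compute approximate proximal points, and accelerates them as in Monteiro and Svaiter (2013).

**Algorithm 1: FedLSC for convex losses**

1. Set $\lambda=L(\ln k/Q)^{2/3}$, $A=0$ and $w=z=0$. Let $p$ be uniform.
2. If $A\ge B^2/(2\varepsilon)$, return $w$.
3. Let $\alpha>0$ solve $\lambda\alpha^2=A+\alpha$. Set $x=y=(Aw+\alpha z)/(A+\alpha)$, and make a full round at $x$.
4. Put $g=\nabla F(x)+\lambda(x-y)$. If $\|g\|\le\lambda\|x-y\|$, set $w\leftarrow x$, $z\leftarrow z-\alpha\nabla F(x)$ and $A\leftarrow A+\alpha$, and go to Line 2.
5. Starting at $x$, run Nesterov's method on $M(u)+\frac\lambda2\|u-y\|^2$ until $\|G(u)+\lambda(u-y)\|\le\|g\|/4$. Make a full round at $u$.
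6. If $\|\rho\|\le\|g\|/4$, accept: set $x\leftarrow u$ and go to Line 4.
7. Otherwise reject: apply (3) with $\phi_i=\dfrac{\lambda\langle v_i,\rho\rangle}{8L\|g\|\|\rho\|}$.
8. If the current $\lambda$ has had more than $128(L/\lambda)\ln k$ rejections, double $\lambda$, reset $p$ to uniform, and go to Line 3. Otherwise go to Line 4.

For non-convex losses, Algorithm 2 limits the staleness to $H$ steps. It also uses the loss values, through

$$D_i=f_i(u)-f_i(x)-\langle\nabla f_i(x),u-x\rangle .$$

It stops as soon as any full round finds a point with $\|\nabla F\|\le\varepsilon$.

**Algorithm 2: FedLSC for non-convex losses**

1. Let $H$ be the largest power of two not exceeding $(Q/\ln k)^{1/3}$. Let $p$ be uniform. Make a full round at $x=0$.
2. Set $u=x$ and $R=H\varepsilon/(2L)$. Repeat $H$ times: if $\|G(u)\|\le\varepsilon/2$, leave the loop early; otherwise set $u\leftarrow u-\frac{\varepsilon}{2L}\frac{G(u)}{\|G(u)\|}$.
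3. Make a full round at $u$. If $F(u)\le F(x)-H\varepsilon^2/(16L)$, accept: set $x\leftarrow u$ and go to Line 2.
4. Otherwise reject: apply (3) with $\phi_i=\dfrac{\langle v_i,\rho\rangle}{8HLR\|\rho\|}$ if the loop ended early, and with $\phi_i=\dfrac{D_i}{4HLR^2}$ if it did not.
5. If the current $H$ has had more than $64H^2\ln k$ rejections, halve $H$ and reset $p$ to uniform. In either case, go to Line 2.

The same balance governs both algorithms, with $\sqrt{L/\lambda}$ playing the role of $H$ in the first. Reusing a straggler's gradient for $H$ steps leaves about $Q/H$ accepted trials. Learning weights accurate enough for that staleness costs about $H^2\ln k$ rejections. The sum is smallest at $H\approx(Q/\ln k)^{1/3}$.

## 5 Theoretical Evaluation

Throughout, $Q\ge2$ and $2\le k\le e^Q$. All constants hidden by $O$ and $\Omega$ are absolute.

### 5.1 Guarantees for FedLSC

**Theorem 1.** *Let $P=Q^{2/3}(\ln k)^{1/3}$.*

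*(a) Algorithm 1 solves the convex task with $O((Q_\delta+P)\ln Q)$ full rounds and $O(Q\ln^2Q)$ fast rounds.*

*(b) Algorithm 2 solves the non-convex task with $O(Q_\delta+P)$ full rounds and $O(Q)$ fast rounds.*

If $F$ is also $\mu$-strongly convex, part (a) with $\varepsilon=\mu B^2/8$ halves the bound $B$ on the distance to $w^*$. Restarting gives linear convergence. With $\kappa=L/\mu$, each halving takes $\tilde O\big(\sqrt{\delta/\mu}+(\kappa\ln k)^{1/3}\big)$ full rounds, compared with the classical $\sqrt\kappa$.

### 5.2 Comparison with Other Algorithms

For the lower bounds, take one straggler with half of the data: $m=k+1$, $\pi_m=1/2$, and $\pi_i=1/(2k)$ for $i\le k$. Assume that $Q$ exceeds a sufficiently large constant. An algorithm *solves* a class if it succeeds with probability at least $2/3$ on every instance, in every dimension.

**Theorem 2.** *Suppose that a randomized algorithm is given $f_1,\dots,f_k$ in full, queries the straggler at most $N$ times, and solves all instances with $\delta=0$.*

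*(a) For the convex task with $k\ge Q^5$, we have $N=\Omega\big(Q^{2/3}(\ln k/\ln Q)^{1/3}\big)$.*

*(b) For the non-convex task with $k\ge Q^2$, we have $N=\Omega\big(Q^{2/3}/\ln^{7/3}Q\big)$.*

**Corollary 3.** *Let $0\le\bar\delta\le L$ and $Q^5\le k\le Q^{O(1)}$. For either task, the optimal worst-case time on instances with $\delta\le\bar\delta$ is, up to powers of $\ln Q$,*

$$\tau_k\,Q+\tau_m\big(Q_{\bar\delta}+Q^{2/3}\big).$$

The speedup depends on learning. Call a server *fixed-weight* if it chooses $p$ in advance, for instance from data sizes and latencies, and observes only $f_p$ and $\nabla f_p$ outside full rounds. It is otherwise arbitrary.

**Proposition 4.** *A fixed-weight server that solves all instances with $\delta=0$ needs $\Omega(Q)$ full rounds. This holds for $k\ge Q^2$ in the convex task and for $k\ge2$ in the non-convex task.*

Table 1 summarizes the comparison.

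**Table 1.** Straggler responses when $\delta=0$, omitting logarithms. The lower bounds require the conditions above.

| Method | Convex | Non-convex |
|---|---|---|
| Optimal methods for arbitrary heterogeneous data | $\varepsilon^{-1/2}$ | $\varepsilon^{-2}$ |
| Any fixed-weight server (lower bound) | $\varepsilon^{-1/2}$ | $\varepsilon^{-2}$ |
| **FedLSC** | $\varepsilon^{-1/3}$ | $\varepsilon^{-4/3}$ |
| **Any algorithm (lower bound)** | $\varepsilon^{-1/3}$ | $\varepsilon^{-4/3}$ |

## 6 Conclusion

Learning the aggregation weights costs about $Q^{2/3}$ straggler responses for both convex and non-convex losses. FedLSC attains this cost, and no algorithm improves on it by more than logarithmic factors in the worst case. Our results assume exact local gradients, and the matching lower bounds use polynomially many fast devices. The optimal rates with stochastic gradients, and the exact dependence on small $k$, remain open.

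## A Appendix

### A.1 Details of the Weight Update

We track $\mathrm{KL}(a\|p)=\sum_ia_i\ln(a_i/p_i)$. It is nonnegative, and it is at most $\ln k$ when $p$ is uniform.

Suppose that all $|\phi_i|\le1$. Since $e^s\le1+s+s^2$ on $[-1,1]$, update (3) decreases $\mathrm{KL}(a\|p)$ by

$$\sum_ia_i\phi_i-\ln\sum_ip_ie^{\phi_i}\ \ge\ \sum_i(a_i-p_i)\phi_i-\sum_ip_i\phi_i^2.\tag{4}$$

By (1), $\|\nabla F(u)-\nabla F(x)-\sum_ia_iv_i\|\le\delta\|u-x\|$. Hence, for $\rho\ne0$,

$$\sum_i(a_i-p_i)\frac{\langle v_i,\rho\rangle}{\|\rho\|}\ \ge\ \|\rho\|-\delta\|u-x\|.\tag{5}$$

**Lemma 5.** *If $\lambda\ge10\delta$, each rejection in Algorithm 1 decreases $\mathrm{KL}(a\|p)$ by at least $\lambda/(128L)$.*

*Proof.* Put $r=\|u-x\|$. The vector

$$G(u)+\lambda(u-y)-g=\sum_ip_iv_i+\lambda(u-x)$$

has norm at most $5\|g\|/4$ by Line 5. Take its inner product with $u-x$. Smooth convex functions satisfy $\|v_i\|^2\le L\langle v_i,u-x\rangle$, so

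$$\frac1L\sum_ip_i\|v_i\|^2+\lambda r^2\le\frac54\|g\|r .$$

It follows that

$$r\le\frac{5\|g\|}{4\lambda},\qquad \sum_ip_i\|v_i\|^2\le\frac{25L\|g\|^2}{64\lambda}\le\frac{L\|g\|^2}{2\lambda}.$$

Since $\|v_i\|\le Lr$, the first bound gives $|\phi_i|\le5/32$. The second gives $\sum_ip_i\phi_i^2\le\lambda/(128L)$.

A rejection means $\|\rho\|>\|g\|/4$, while $\delta r\le\|g\|/8$. By (5), $\sum_i(a_i-p_i)\phi_i\ge\lambda/(64L)$. Now apply (4). ∎

**Lemma 6.** *If $\delta\le L/(4H)$, each rejection in Algorithm 2 decreases $\mathrm{KL}(a\|p)$ by at least $1/(64H^2)$.*

*Proof.* We have $\|u-x\|\le R$, so $\|v_i\|\le LR$ and $|D_i|\le LR^2/2$. Thus $|\phi_i|\le1/(8H)$. By (4), it suffices to show that $\sum_i(a_i-p_i)\phi_i\ge1/(32H^2)$.

Suppose that the loop ended early. Then $\|G(u)\|\le\varepsilon/2$ and $\|\nabla F(u)\|>\varepsilon$, so $\|\rho\|>\varepsilon/2=LR/H$. By (5), $\sum_i(a_i-p_i)\phi_i\ge3/(32H^2)$.

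Suppose instead that all $H$ steps were taken. Since $\nabla M=G$ is $L$-Lipschitz, each step lowers $M$ by at least $\varepsilon^2/(8L)$. Define $D_F$ like $D_i$, with $F$ in place of $f_i$. The trial was rejected, so

$$D_F-\sum_ip_iD_i=[F(u)-F(x)]-[M(u)-M(x)]>\frac{H\varepsilon^2}{16L}=\frac{LR^2}{4H}.$$

By (1), $|D_F-\sum_ia_iD_i|\le\delta R^2/2\le LR^2/(8H)$. Therefore $\sum_i(a_i-p_i)D_i\ge LR^2/(8H)$, which is the required bound. ∎

### A.2 Convergence Analysis

**Proof of Theorem 1(a).** Call an update of $(w,z,A)$ in Line 4 an *outer step*.

*Accuracy.* At an outer step, squaring $\|g\|\le\lambda\|x-y\|$ gives

$$\langle\nabla F(x),x-y\rangle+\frac{\|\nabla F(x)\|^2}{2\lambda}\le0 .$$

By convexity, the potential $A(F(w)-F(w^*))+\frac12\|z-w^*\|^2$ changes by at most

$$\begin{aligned}
&A\langle\nabla F(x),x-w\rangle+\alpha\langle\nabla F(x),x-z\rangle+\frac{\alpha^2}2\|\nabla F(x)\|^2\\
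&\qquad=(A+\alpha)\Big(\langle\nabla F(x),x-y\rangle+\frac{\|\nabla F(x)\|^2}{2\lambda}\Big)\le0 .
\end{aligned}$$

The potential is initially at most $B^2/2$. Hence the returned point has error at most $B^2/(2A)\le\varepsilon$.

*Rejections.* Let $\lambda_0$ be the initial value of $\lambda$. By Lemma 5, the budget in Line 8 is never exceeded once $\lambda\ge10\delta$. Thus

$$\lambda\le\max\{\lambda_0,20\delta\}\le40L,$$

and there are $O(\ln Q)$ doublings. The budgets form a geometric series, so the number of rejections is $O((L/\lambda_0)\ln k+\ln Q)=O(P)$.

*Acceptances.* An acceptance at least halves $\|g\|$, because

$$\nabla F(u)+\lambda(u-y)=G(u)+\lambda(u-y)+\rho .$$

Suppose that $j$ acceptances have followed an execution of Line 3. Then

$$2^j\|g\|\le\|\nabla F(y)\|\le\|g\|+(L+\lambda)\|x-y\|.$$

The test in Line 4 therefore passes once $2^j\ge2+L/\lambda$. So each execution of Line 3 is followed by $O(\ln Q)$ acceptances.

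*Outer steps.* An outer step increases $\sqrt A$ by at least $\alpha/(2\sqrt{A+\alpha})=1/(2\sqrt\lambda)$. Summing over all outer steps except the last gives

$$\sum\lambda^{-1/2}\le\sqrt{2B^2/\varepsilon}.\tag{6}$$

Since $B\sqrt{\lambda_0/\varepsilon}=P$, there are $O(P+Q_\delta)$ outer steps. Line 3 runs once per outer step and once per doubling. This proves the bound on full rounds.

*Fast rounds.* The function in Line 5 is $\lambda$-strongly convex and $(L+\lambda)$-smooth, and its gradient at $x$ is $g$. After $j$ iterations, Nesterov's method has error at most

$$\Big(1-\sqrt{\lambda/(L+\lambda)}\Big)^j\,\|g\|^2/\lambda$$

(Nesterov 2018, Section 2.2). The squared gradient norm is at most $2(L+\lambda)$ times this error. A trial therefore takes $O(\sqrt{L/\lambda}\,\ln Q)$ fast rounds.

By (6), and a geometric sum for the doublings, the sum of $\sqrt{L/\lambda}$ over all executions of Line 3 is $O(Q)$. Accepted trials thus take $O(Q\ln^2Q)$ fast rounds. Rejected trials take $O((L/\lambda_0)^{3/2}\ln k\,\ln Q)=O(Q\ln Q)$. ∎

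**Proof of Theorem 1(b).** With $H=1$, the only step follows $G(x)=\nabla F(x)$, whose norm exceeds $\varepsilon$. It lowers $F$ by at least $3\varepsilon^2/(8L)$, so the trial is never rejected. Hence $H$ stays a positive integer.

Let $H_0$ be its initial value. By Lemma 6, $H$ is halved only when $\delta>L/(4H)$. Thus $1/H\le\max\{1/H_0,\,8\delta/L\}$ throughout.

Each acceptance lowers $F$ by at least $H\varepsilon^2/(16L)$, so the values of $H$ over accepted trials sum to at most $16Q$. These trials use at most $16Q$ fast rounds and $O(Q/H_0+Q\delta/L)=O(P+Q_\delta)$ full rounds.

Summing the budgets in Line 5, rejected trials use $O(H_0^2\ln k)=O(P)$ full rounds and $O(H_0^3\ln k)=O(Q)$ fast rounds. The final trial adds one full round and at most $H_0$ fast rounds. ∎

### A.3 Lower Bound for Convex Losses

Fix $n\ge1$, and put

$$q=16(n+1)^3,\qquad h=\frac B{\sqrt{n+1}},\qquad\omega=\frac h{2(n+1)}.$$

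Write $x=(x_0,\dots,x_n)$ with blocks $x_t\in\mathbb R^q$. Let $S=\{v\in\mathbb R^q:v\ge0,\ \sum_sv_s\le h\}$. Every point of $S^{n+1}$ has norm at most $B$. For $1\le t\le n$ and $s,s'\in[q]$, define the *links*

$$\psi_0(x)=\|x_0-he_1\|^2,$$

$$\psi_{t,s,s'}(x)=\operatorname{dist}^2\big((x_{t-1},x_t),\ \{(v,v')\in S^2:v_s-v'_{s'}\le\omega\}\big).$$

Each link is the squared distance to a closed convex set, so it is convex with a 2-Lipschitz gradient. A sum containing at most one link for each $t$ has a 4-Lipschitz gradient, as one sees by separating even and odd $t$.

Let $\bar x$ be the projection of $x$ onto $S^{n+1}$. Replacing $x$ by $\bar x$ increases no link. Hence every nonnegative combination of links has a minimizer in $S^{n+1}$.

Set $s_0=1$, and draw $s_1,\dots,s_n$ independently and uniformly from $[q]$. Define

$$\Psi=\psi_0+\sum_{t=1}^n\psi_{t,s_{t-1},s_t}.$$

This function vanishes at the point $x^\circ$ with blocks $x^\circ_t=he_{s_t}$.

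**Lemma 7.** *After at most $n-1$ value and gradient queries to $\Psi$, the output $\hat x$ of any randomized algorithm satisfies $\Psi(\hat x)\ge B^2/(8(n+1)^2)$ with probability at least $7/8$.*

*Proof.* Say that $x$ *hits* level $t$ if $(\bar x_t)_{s_t}>\omega$. If $x$ does not hit level $t-1$, then $(\bar x_{t-1},\bar x_t)$ lies in the set defining link $t$. At $x$, that link then has the same value and gradient as $\operatorname{dist}^2((x_{t-1},x_t),S^2)$.

Pad the run to $n-1$ queries, and treat the output as query $n$. Consider a modified oracle that answers query $j$ with every link $t>j$ replaced by this squared distance to $S^2$. In the modified run, query $j$ is independent of $s_j,\dots,s_n$.

A point of $S$ has at most $2(n+1)$ coordinates above $\omega$. So query $j$ hits a given level $t\ge j$ with probability at most $2(n+1)/q$. There are at most $n^2$ such pairs $(j,t)$, so with probability at least $7/8$ none of these hits occurs. On that event the modified and true runs coincide, by induction on $j$, and $\hat x$ does not hit level $n$.

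Let $z_t$ be coordinate $s_t$ of block $t$ of the projection of $\hat x$. Then

$$\Psi(\hat x)\ge(h-z_0)^2+\frac12\sum_{t=1}^n(z_{t-1}-z_t-\omega)_+^2 .$$

The $n+1$ quantities being squared sum to at least $h-z_n-n\omega\ge h/2$. By Cauchy–Schwarz, $\Psi(\hat x)\ge h^2/(8(n+1))$. ∎

**Proof of Theorem 2(a).** Let $n=J\ell$, with $J$ and $\ell$ chosen below. Split $\{1,\dots,n\}$ into $J$ consecutive groups of length $\ell$. For each group $j$ and each word $(r_{(j-1)\ell},\dots,r_{j\ell})\in[q]^{\ell+1}$, give one fast device the loss

$$\frac L4\Big(\mathbf 1_{\{j=1\}}\psi_0+\sum_{t=(j-1)\ell+1}^{j\ell}\psi_{t,r_{t-1},r_t}\Big).$$

This uses $Jq^{\ell+1}$ devices. Give the remaining fast devices the zero loss. None of these losses depends on $s_1,\dots,s_n$.

Give the straggler the loss $\frac L{4J}\Psi$. It is the average of $J$ fast losses, so $F$ lies in the convex hull of the fast losses and $\delta=0$. All losses are convex, nonnegative and $L$-smooth, and $F$ has a minimizer of norm at most $B$.

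At $x^\circ$, the link $\psi_{t,s,s'}$ vanishes unless $s=s_{t-1}$, and it never exceeds $h^2$. Averaging over the words gives

$$F(x^\circ)\le\frac{L\ell h^2}{8q}\le\frac{LB^2}{8Jq}\le\frac{LB^2}{128J(n+1)^2}.$$

Suppose that $N<n$. By Lemma 7, with probability at least $7/8$ we have $F(\hat x)\ge LB^2/(64J(n+1)^2)$. On this event,

$$F(\hat x)-\min F\ge\frac{LB^2}{128J(n+1)^2}\ge\frac{\varepsilon Q^2}{512J^3\ell^2}.\tag{7}$$

Choose

$$\ell=\max\Big\{1,\Big\lfloor\frac{\ln k}{7\ln Q}\Big\rfloor\Big\},\qquad J=\Big\lfloor\frac{(Q/\ell)^{2/3}}9\Big\rfloor .$$

Since $\ln k\le Q$ and $Q$ is large, $\ell\le Q/27$ and $J\ge1$. The right side of (7) then exceeds $\varepsilon$, and

$$Q^{2/3}\ell^{1/3}/18\le n\le Q^{2/3}\ell^{1/3}/9 .$$

There are enough fast devices. If $\ell=1$, then $Jq^2\le2^{14}n^7\le Q^5\le k$. If $\ell\ge2$, then $q\le128n^3\le Q^3$, so $Jq^{\ell+1}\le Q^{3\ell+4}\le Q^{7\ell}\le k$.

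Thus, if $N<n$, the algorithm fails with probability at least $7/8$ for some fixed $s_1,\dots,s_n$. Hence $N\ge n$, and $\ell\ge\ln k/(14\ln Q)$ gives the claim. ∎

### A.4 Lower Bound for Non-Convex Losses

Averaging $n$ single links weakens each by a factor $n$. Without convexity, links may carry signs, and a Hadamard matrix reduces this factor to $\sqrt n$.

**Proof of Theorem 2(b).**

*Links.* Fix a nondecreasing $C^2$ function $\chi$ with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$. Put $\Lambda(z)=\pi/2+\arctan z$. Let $\nu=\lceil\log_2(8n^2)\rceil$ and $I_t=\{j\ge1:t-\nu\le j<t\}$. For $t\in[n]$ and a sign pattern $s$ on $I_t\cup\{t\}$, define on $\mathbb R^n$

$$\psi_{t,s}(x)=-\Lambda(s_tx_t)\prod_{j\in I_t}\chi(s_jx_j),\qquad b(x)=\frac1{\sqrt n}\sum_{t=1}^n(|x_t|-1)_+^2 .$$

A link and its first two derivatives vanish unless $s_jx_j>0$ for all $j\in I_t$. So at any point, at most two links contribute for each $t$. Each involves at most $\nu+1$ consecutive coordinates, and its second partial derivatives are bounded by an absolute constant.

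Consequently, every row of the Hessian of a signed sum of all links has absolute sum $O(\nu^2)$. After adding $b$, such a sum has a $C\nu^2$-Lipschitz gradient, for an absolute constant $C$.

*Devices.* List the links as $\psi^1,\dots,\psi^K$, padding with zero functions so that $K\le64n^3$ is a power of two. Let $W\in\{\pm1\}^{K\times K}$ be a Hadamard matrix, so $W^\top W=KI$. Give $2K$ fast devices the losses

$$b\pm\sum_{j=1}^KW_{ij}\psi^j,\qquad i\in[K],$$

and give the remaining fast devices the loss $b$. The fast losses average to $b$.

Draw $\sigma\in\{\pm1\}^n$ uniformly. Write $\psi_{t,\sigma}$ for link $t$ with the pattern inherited from $\sigma$. Give the straggler the loss

$$b+n^{-1/2}\sum_t\psi_{t,\sigma}=b+\sum_jy_j\psi^j,\qquad\text{where }\|y\|_2=1 .$$

For $c=Wy/K$, we have $W^\top c=y$ and $\|c\|_1\le\sqrt K\|c\|_2=1$. Put weight $|c_i|$ on the member of pair $i$ that has the sign of $c_i$, and split the remaining weight equally within one pair. This mixture equals the straggler's loss. That loss is therefore $C\nu^2$-smooth, $\delta=0$, and

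$$F=b+\frac1{2\sqrt n}\sum_t\psi_{t,\sigma},\qquad F(0)-\inf F\le\frac{\pi\sqrt n}2 .$$

*Large gradients.* Suppose that $\sigma_tx_t<1$ for some $t$, and take the first such $t$. Every link of $F$ is nonincreasing in $\sigma_tx_t$, and all factors $\chi$ in link $t$ equal one. Therefore

$$-\sigma_t\,\partial_tF(x)\ge\frac1{\sqrt n}\Big(\frac1{2(1+x_t^2)}+2(|x_t|-1)_+\Big)\ge\frac1{10\sqrt n}.\tag{8}$$

*Slow progress.* Suppose that $(N+1)\nu<n$, and treat the output as query $N+1$. Consider a modified straggler that answers query $j$ with all links $t>j\nu$ deleted. In that run, query $j$ is independent of the signs with index above $(j-1)\nu$.

For $t>j\nu$, the window $I_t$ consists of $\nu$ such indices. So query $j$ satisfies $\sigma_ix_i>0$ throughout $I_t$ with probability at most $2^{-\nu}$. With probability at least $1-n^22^{-\nu}\ge7/8$, this happens for no pair $(j,t)$. The modified and true runs then coincide. The output has $\sigma_ix_i\le0$ for some $i\in I_n$, so (8) applies to it.

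*Scaling.* Replace each loss $f(x)$ by $\frac{L\theta^2}{C\nu^2}f(x/\theta)$, where $\theta=20C\nu^2\sqrt n\,\varepsilon/L$. The losses become $L$-smooth, and the bound in (8) becomes $2\varepsilon$. The initial gap is at most $200\pi C\nu^2n^{3/2}\varepsilon^2/L$.

This gap is at most $\Delta$ for $n=\lfloor c_0(Q/\ln^2Q)^{2/3}\rfloor$, with a small absolute constant $c_0$. This choice also gives $2K\le Q^2\le k$. An algorithm that solves the class must therefore have $N\ge n/\nu-1=\Omega(Q^{2/3}/\ln^{7/3}Q)$. ∎

### A.5 Wall-Clock Time and Fixed Weights

We use the sequential lower bound $\Omega(Q)$ for one unknown $L$-smooth function. In the convex case it follows from Lemma 7 applied to $\frac L4\Psi$. In the non-convex case it is the first-order case of Theorem 2 of Carmon et al. (2020). That result gives an absolute constant $c>0$ such that, for every randomized algorithm, some $L$-smooth function with initial gap at most $\Delta$ has gradient norm above $\varepsilon$ at the first $\lfloor cL\Delta/\varepsilon^2\rfloor$ queries, with probability at least $1/2$.

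**Proof of Corollary 3.** Theorem 1 gives the upper bound, and Theorem 2 gives the term $\tau_mQ^{2/3}$.

For the term $\tau_mQ_{\bar\delta}$, give the fast devices the zero loss and the straggler a hard $\bar\delta$-smooth function. Then $\delta\le\bar\delta$, and only the straggler is informative.

For the term $\tau_kQ$, give device $k$ and the straggler the same hard $L$-smooth function $f$, and give the other devices zero. Then $F=(\frac12+\frac1{2k})f$ and $\delta=0$. In time $T$, at most $2T/\tau_k$ queries to $f$ are answered.

The largest of the three terms is at least a third of their sum. ∎

**Proof of Proposition 4.** Choose $i$ with $p_i\le1/k$, and put $\beta=p_i/(1-p_i)\le1/(k-1)$. Give device $i$ and the straggler a hard $L$-smooth function $f$. Give every other fast device the loss $\beta(\Omega_0-f)$, where $\Omega_0=0$ in the non-convex case and $\Omega_0=\frac L2\|\cdot\|^2$ in the convex case. These losses are $L$-smooth, and convex when required. The straggler duplicates a fast device, so $\delta=0$.

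Now $f_p=p_i\Omega_0$ reveals nothing about $f$, and each full round amounts to one query to $f$. Moreover,

$$F=c_1f+c_2\Omega_0,\qquad\tfrac12\le c_1\le1,\qquad0\le c_2\le\tfrac1{2k}.$$

In the non-convex case, the sequential bound applies directly.

In the convex case, take $f=\frac L4\Psi$ with $n+1=\lfloor Q/10\rfloor$. Projection onto $S^{n+1}$ does not increase the norm, so $F$ has a minimizer of norm at most $B$. By Lemma 7 and comparison with $x^\circ$, fewer than $n$ full rounds leave an error of at least

$$\frac{LB^2}{64(n+1)^2}-\frac{LB^2}{4k}\ge\frac{100\varepsilon}{64}-\frac\varepsilon4>\varepsilon$$

with probability at least $7/8$. ∎

### A.6 Few Fast Devices

Some lower bound on $k$ is necessary in Theorem 2. Under the hypotheses of Lemmas 5 and 6, each rejection gives

$$\langle a-p,\phi\rangle\ge\gamma\|\phi\|_\infty,\qquad\gamma=\min\{1,\lambda/(10L)\}\ \text{ or }\ \gamma=1/(4H).$$

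Replace (3) by the following rule. Keep the part of the simplex that satisfies all previous cuts $\langle\,\cdot-p,\phi\rangle\ge0$, and use its centroid as the next $p$.

A cut through the centroid retains at most a fraction $1-1/e$ of the volume (Grünbaum 1960). The copy of the simplex contracted toward $a$ by the factor $\gamma/2$ survives every cut. There are therefore $O(k\ln(2/\gamma))$ rejections.

Use this bound as the rejection budget, and start from $\lambda=\varepsilon/B^2$ or from the largest power of two $H\le Q$. The counting in Section A.2 then gives $\tilde O(Q_\delta+k)$ full rounds. Combined with Theorem 1, the cost of learning the weights is at most $\tilde O(\min\{k,\,Q^{2/3}(\ln k)^{1/3}\})$ straggler responses.
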